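# Unbiased Likelihood Estimation for Degenerate Simulation Models: A Dimension-Free Canonical Rate for Tame Functions of Gaussian Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unbiased estimation of the output density of a simulation model that may have critical points. For a scalar $C^2$ function of inputs with a $C^1$ density, we localize the generalized likelihood ratio (GLR) estimator of Peng et al. (2020). The localized estimator is unbiased at almost every level whenever the gradient is almost surely nonzero.

Our main result concerns outputs $H(P(X))\in\mathbb R^d$ that have a density. Here $X$ is standard Gaussian, $P$ is a polynomial map of degree at most $m$, and $H$ is tame: it is definable in an o-minimal structure and sufficiently smooth on an open set that contains $P(X)$ almost surely. A nonnegative unbiased estimator, which solves $d$ equations on a random $d$-sphere, has mean squared $L^1$ error at most $C/N$ after $N$ replications. The constant depends only on $H$ and $m$, and not on the number of inputs or the coefficients of $P$. The proof rests on a dimension-free inequality of Kurdyka–Łojasiewicz type. For smooth scalar models of this form whose derivatives have finite moments, it also bounds the variance of the localized GLR estimators of every order outside a small set of levels.

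## 1. Introduction

Fitting a simulation model $Z=g(X;\theta)$ by maximum likelihood requires the density of $Z$, which is rarely known. Peng et al. (2020, Theorems 1 and 2) obtained unbiased single-run estimators of this density and its parameter derivatives from the generalized likelihood ratio (GLR) method of Peng et al. (2018). These estimators also feed later optimization methods (Li et al. 2024). Their weights divide by a partial derivative of $g$. As we show in Section 2, the accompanying integrability condition forces $g$ to be monotone in that input when the input density is positive. Even the square of a normal variable is excluded.

Other unbiased methods need related restrictions. The conditional estimator of L'Ecuyer et al. (2022) and the likelihood ratio estimator of Puchhammer and L'Ecuyer (2022) attain the canonical rate $N^{-1/2}$ under domination by a square-integrable variable. This requires a bounded density on the interval considered. Leibniz-rule methods use a change of variables (Ren and Fu 2025) or a direction transversal to the level set (Lakshtanov 2026). The usual Malliavin estimators require negative moments of the gradient (Nualart 2006).

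Such moments are scarce. For a polynomial of degree $m\ge2$ in Gaussian inputs, the inequality of Carbery and Wright (2001) gives them only below order $1/(m-1)$, and $x^m$ shows that this is sharp. Herry et al. (2024) obtain higher orders for elements of a Wiener chaos that are close to normal. Kane (2017), Jones (2026), and Kosov and Zhukova (2026) study the structure and regularity of general polynomial models. Critical points are hard to handle uniformly, because a polynomial in $n$ variables can have $(m-1)^n$ critical values. To our knowledge, no earlier estimator was known to recover the whole density at the canonical rate uniformly over Gaussian polynomials of a given degree.

The contributions of this paper are the following.

- For scalar $C^2$ maps and $C^1$ input densities, we remove the independence, uniform convergence, and integrability conditions of Peng et al. (2020, Theorem 1). We assume only an almost surely nonzero gradient and obtain unbiasedness at almost every level (Theorem 1). Smooth models with finite moments admit estimators of every order at regular levels (Theorem 2).
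- For tame functions of Gaussian polynomials that have a density, we prove that the Jacobian, multiplied by a suitable probability density evaluated at the output, has negative moments of all orders. The bounds do not depend on the number of inputs or the coefficients (Theorem 3).
- For the same models, which may have kinks and vector outputs, we obtain the canonical rate in total variation with the same uniformity (Theorem 4). This estimator requires root finding. For smooth scalar models in the class, Theorem 5 gives a weaker dimension-free bound for the single-run estimators, which do not.

Several ingredients come from earlier work. Localized integration by parts is standard in Malliavin calculus (Bouchard et al. 2004), and variable bandwidths are standard in density estimation (Abramson 1982). The identity behind Theorem 4 is a Rice–Crofton formula (Azaïs and Wschebor 2009). Mangoubi and Edelman (2015) and Breiding and Marigliano (2020) use such formulas for sampling, and Kane (2011) uses Gaussian circles to bound surface areas. In fixed dimension and on bounded sets, inequalities like Theorem 3 go back to Yomdin (1983) and Kurdyka (1998). The new step is the passage to arbitrary dimension, through Lemma 3 and a decoupling argument.

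Section 2 describes the models, Section 3 contains the theory, Section 4 gives applications, and Section 5 concludes.

## 2. Problem Formulation

Let $X\in\mathbb R^n$ have density $f(x;\theta)$, with $\theta$ in an open interval $\Theta$. The output $Z=g(X;\theta)\in\mathbb R^d$ has density $p(z;\theta)$ when one exists. We omit $\theta$ when it is fixed. The symbol $\nabla$ acts on $x$, and $|\cdot|$ is the Euclidean or Hermitian norm of a vector or tensor. The product $t\cdot t'=\sum_l t_lt'_l$ is bilinear, also for complex vectors.

### 2.1. Critical Points

For $d=1$, the GLR estimator of $p(z)$ is
$$\mathbf 1\{g(X)\le z\}\Psi(X),\qquad \Psi=f^{-1}\,\partial_i\big(f/\partial_ig\big).\tag{1}$$
Condition A.3 of Peng et al. (2020) requires $\partial_ig\ne0$ almost everywhere and $\mathrm E|\Psi(X)|<\infty$.

**Example 1.** Suppose that $f>0$ is $C^1$, $g$ is $C^2$, and this condition holds. On almost every line in direction $i$, the derivative of $f/\partial_ig$ is integrable over $\{\partial_ig\neq0\}$. So $f/\partial_ig$ is bounded on each component of that set. Such a component cannot have a finite endpoint, and hence $g$ is strictly monotone on the line. The same local argument excludes the model $\theta\sin X$ of Example 1 in that paper, whenever $f$ is $C^1$ and positive near a zero of the cosine.

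### 2.2. Tame Models

Fix an o-minimal structure on the real field, and call its sets and maps *definable*. One such structure contains all polynomials, $\max$, $\exp$, $\log$, and the normal distribution function (Speissegger 1999). Definable maps are closed under composition, inversion, and differentiation. We use the following facts. For the first three, see van den Dries (1998).

- **(O1)** Definable functions are Borel and, for each $r$, are $C^r$ off a closed definable null set. In one variable they are piecewise $C^1$ and monotone, with a number of pieces that is bounded over a definable family.
- **(O2)** The number of connected components, and hence of isolated points, is bounded over a definable family of sets.
- **(O3)** One can choose definably a point in each nonempty member of a definable family.
- **(O4)** Take $r\ge1$ and a definable family of $k$-dimensional subsets of a fixed cube. There is a $C$ such that each member is the union of the images of at most $C$ maps on $(0,1)^k$, each of class $C^r$ with derivatives up to order $r$ bounded by $C$. This is the Yomdin–Gromov parametrization, in the form of Pila and Wilkie (2006, Section 5).

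Write $Jg=\{\det(Dg\,Dg^\top)\}^{1/2}$, so that $Jg=|\nabla g|$ when $d=1$.

**Condition T.** *The input is $X\sim N(0,I_n)$ and $g=H\circ P$. The map $P:\mathbb R^n\to\mathbb R^s$ is polynomial of degree at most $m\ge1$. The map $H:U\to\mathbb R^d$ is definable and of class $C^{d(m+1)+1}$ on an open set $U\subset\mathbb R^s$. Almost surely, $P(X)\in U$ and $Jg(X)>0$.*

The requirement $Jg(X)>0$ is necessary for a density to exist. Indeed, by (O3) and (O1), the critical values of a definable $C^1$ map form a null set.

**Example 2.** Taking $H$ to be the identity gives every Gaussian polynomial map that has a density, in any number of inputs. Taking $P$ to be the identity gives, by (O1), every definable model on $\mathbb R^n$ whose output has a density. This second class allows kinks, jumps, and non-Gaussian inputs generated by definable inverse transforms.

## 3. Theoretical Development

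### 3.1. Distribution Sensitivities

In this subsection $d=1$ and the inputs need not be Gaussian. We confine the weight in (1) to a window that closes at the critical points.

**Condition B.1.** *The density $f$ is $C^1$ and $g$ is $C^2$ on $\mathbb R^n$, and $\nabla g(X)\ne0$ almost surely.*

Choose a positive $C^1$ function $w$ with
$$\int\Big\{w|\nabla g|(f+|\nabla f|)+w|\nabla^2g|f+|\nabla w||\nabla g|f\Big\}dx<\infty .\tag{2}$$
Such a function always exists: combine a locally finite, compactly supported partition of unity with small enough positive coefficients. One may take $w=1$ if $|\nabla g|$, $|\nabla g||\nabla\log f|$, and $|\nabla^2g|$ have finite means.

Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. Where $f>0$ and $\nabla g\neq0$, define
$$V=\frac{\nabla g}{|\nabla g|^2},\qquad h=w|\nabla g|^2,\qquad u=\frac{g-z}{h},\qquad \Psi_0=\frac{\operatorname{div}\{f\chi(u)V\}}{f}.$$
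Set $\Psi_0=0$ elsewhere, and put $G_0(z)=\mathbf 1\{g\le z\}\Psi_0$.

**Theorem 1.** *Under Condition B.1, $Z$ has a density $p$. For almost every $z$, the variable $G_0(z)$ is integrable and $\mathrm E\,G_0(z)=p(z)$.*

**Proof.** Put $a=w\nabla g=hV$, $e=\nabla g/|\nabla g|$, and
$$\gamma=V\cdot\nabla h=\nabla w\cdot\nabla g+2w\,e^\top\nabla^2g\,e .$$
Since $V\cdot\nabla u=(1-u\gamma)/h$,
$$hf\Psi_0=\chi(u)\{\operatorname{div}(fa)-f\gamma\}+\chi'(u)f(1-u\gamma).\tag{3}$$
The estimator vanishes unless $g\le z\le g+h$. Therefore
$$\int f|G_0(z)|\,dz\le C\big(f+|\operatorname{div}(fa)|+f|\gamma|\big),$$
and the right side is integrable in $x$ by (2).

For $\varphi\in C_c^\infty(\mathbb R)$, let $\Phi=\int_{-1}^0\varphi(g-hy)\chi(y)\,dy$. This function is bounded and $C^1$ on all of $\mathbb R^n$. Where $\nabla g\ne0$, we have $a\cdot\nabla\varphi(g-hy)=-(1-y\gamma)\,\partial_y\varphi(g-hy)$. Integration by parts in $y$ gives
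$$a\cdot\nabla\Phi=-\varphi(g)+\int_{-1}^0\varphi(g-hy)\{\chi'(y)(1-y\gamma)-\gamma\chi(y)\}\,dy .$$
Combining this with (3) and substituting $z=g-hy$ yields
$$\operatorname{div}(fa\Phi)=-f\varphi(g)+f\int\varphi(z)G_0(z)\,dz .$$
This identity holds almost everywhere: the set $\{f>0,\nabla g=0\}$ is null, and $\nabla f=0$ wherever $f=0$.

The $C^1$ field $fa\Phi$ and its divergence are both integrable, so the divergence integrates to zero. Fubini's theorem gives $\mathrm E\varphi(Z)=\int\varphi(z)\,\mathrm E G_0(z)\,dz$ for every $\varphi$, which proves the theorem. $\square$

For parameter derivatives we take $w=1$ and use a stronger condition.

**Condition B.2.** *The functions $f>0$ and $g$ are $C^\infty$ on $\mathbb R^n\times\Theta$. For all $l,A\ge1$,*
$$\int\sup_{\theta\in\Theta}\big\{(1+|x|+M_l)^Af\big\}\,dx<\infty,$$
*where $M_l$ is the sum of the absolute values of the derivatives of $g$ and $\log f$ in $(x,\theta)$ of orders $1,\dots,l$.*

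Call $(z,\theta_0)$ *regular* if, for some $c>0$,
$$(1+|x|)^2|\nabla g(x;\theta)|\ge c\quad\text{whenever } |g(x;\theta)-z|\le c \text{ and } |\theta-\theta_0|\le c .$$
Write $g_\theta=\partial_\theta g$ and $\mathcal D=\partial_\theta-g_\theta V\cdot\nabla$, so that $\mathcal Dg=0$. Following the recursion of Peng et al. (2020), define
$$\ell=\frac{\partial_\theta f-\operatorname{div}(fg_\theta V)}{f},\qquad \Psi_{j+1}=\mathcal D\Psi_j+\ell\Psi_j,\qquad G_j(z)=\mathbf 1\{g\le z\}\Psi_j .$$

**Theorem 2.** *Assume Condition B.2, and Condition B.1 for every $\theta$.*

*(i) Near a regular pair, $p$ has a continuous version that is infinitely differentiable in $\theta$. There, for every $j\ge0$, the variable $G_j(z)$ has finite moments of all orders and $\partial_\theta^jp(z;\theta)=\mathrm E\,G_j(z)$.*

*(ii) If $g$ is definable in $(x,\theta)$, then for each $\theta_0$ the pair $(z,\theta_0)$ is regular for all but finitely many $z$.*

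**Proof.** (i) Let $(z_0,\theta_0)$ be regular with constant $c$. Restrict to $|z-z_0|<c/2$ and $|\theta-\theta_0|<c$. If $|g-z|\le h$, then either $|g-z_0|\le c$ or $h\ge c/2$. In both cases $1/h\le C(1+|x|)^4$. In particular, $\Psi_j$ vanishes near critical points and is smooth.

By induction, $\Psi_j$ is supported in $\{|u|\le1\}$ and is a polynomial in $1/h$, $u$, the derivatives of $\chi$ at $u$, and the derivatives of $g$ and $\log f$. By Condition B.2, each $f|G_j|^A$ with $A\ge1$ has an integrable bound that is independent of $(z,\theta)$. The level sets $\{g=z\}$ are null, so $p_j=\mathrm EG_j$ is continuous. By Theorem 1, $p_0$ is a version of $p$.

Fix $z$ and consider the field $F=f\Psi_j\,(-g_\theta V,1)$ in the variables $(x,\theta)$. Its divergence is $f\Psi_{j+1}$, and $F\cdot\nabla_{x,\theta}g=0$. Hence $\operatorname{div}\{\varphi(g)F\}=\varphi(g)f\Psi_{j+1}$ for every smooth $\varphi$. By approximation, the same identity holds in distributions for $\varphi=\mathbf 1_{(-\infty,z]}$.

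The field $F$ and its divergence are integrable. Integrating out $x$ therefore gives $\partial_\theta p_j=p_{j+1}$ in distributions. Both sides' functions $p_j$ and $p_{j+1}$ are continuous, so the identity holds classically.

(ii) This is a form of the theorem on asymptotic critical values (Kurdyka et al. 2000), and we include the argument. Let
$$S(\varepsilon,\theta)=\{g(x;\theta):(1+|x|)^2|\nabla g(x;\theta)|\le\varepsilon\}.$$
By (O3), choose a witness $x(z)$ definably for each $z$ in this set. Differentiating $g(x(z);\theta)=z$ gives
$$1\le\varepsilon\sum_l\frac{|x_l'(z)|}{(1+|x_l(z)|)^2}.$$
Integration over the boundedly many monotone pieces shows that $S(\varepsilon,\theta)$ has length at most $C\varepsilon$, uniformly in $\theta$.

This set is a union of boundedly many points and intervals. By (O1), their endpoints have one-sided limits in $[-\infty,\infty]$ as $\theta\to\theta_0$. So the limits of sequences $z_i\in S(\varepsilon,\theta_i)$ with $\theta_i\to\theta_0$ form a set of length at most $3C\varepsilon$. Every nonregular $z$ belongs to this set for every $\varepsilon$. The nonregular levels thus form a definable null set, which is finite. $\square$

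### 3.2. A Dimension-Free Gradient Inequality

We now allow any $d$ and assume Condition T. Constants may depend on $H$, including its domain and dimensions, on $m$, and on the auxiliary parameters introduced below. They never depend on $n$ or on the coefficients of $P$.

Let $X_0,\dots,X_d$ be independent copies of $X$, and put $X_t=\sum_lt_lX_l$ for $t$ in the unit sphere $\mathbb S^d$. Let $\mathcal R(z)$ be the set of $t\in\mathbb S^d$ such that $P(X_t)\in U$, $g(X_t)=z$, and the differential of $t\mapsto g(X_t)$ on the sphere is invertible. Put $c_d=2(2\pi)^{d/2}$.

**Lemma 1.** *There is an $M=M(H,m)$ such that $\#\mathcal R(z)\le M$. For Borel $F\ge0$,*
$$\int_{\mathbb R^d}\mathrm E\sum_{t\in\mathcal R(z)}F(X_t,z)\,dz=c_d\,\mathrm E\big[F(X,g(X))\,Jg(X)\big].\tag{4}$$

**Proof.** The map $t\mapsto P(X_t)$ is a polynomial of degree at most $m$ in $d+1$ variables. The sets $\mathcal R(z)$ are discrete and form a definable family, indexed by $z$ and the coefficients of this polynomial. The bound follows from (O2).

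For fixed $t$, the derivatives of $X_t$ along an orthonormal tangent basis are independent standard Gaussian vectors, independent of $X_t$. Given $X_t$, the absolute Jacobian of $t\mapsto g(X_t)$ therefore has mean $Jg(X_t)\,\mathrm E|\det\Xi|$, where $\Xi$ is a $d\times d$ standard Gaussian matrix. Now apply the area formula, together with
$$\operatorname{vol}(\mathbb S^d)\,\mathrm E|\det\Xi|=\frac{2\pi^{(d+1)/2}}{\Gamma(\frac{d+1}2)}\cdot\frac{2^{d/2}\,\Gamma(\frac{d+1}2)}{\sqrt\pi}=c_d .\qquad\square$$

Taking $F=\varphi(z)/Jg(x)$ in (4) shows that $Z$ has a density.

The next two lemmas concern models in a bounded number of variables. Let $\rho:\mathbb R^k\to\mathbb R^s$ be a polynomial map of degree at most $m$, extended to complex arguments. For $t\in\mathbb C^k$ such that $\rho(t)$ is real and lies in $U$, put
$$B_\rho(t)=DH(\rho(t))\,D\rho(t)\,(I-tt^\top).$$
Let $b_\rho(t)$ be the vector of $d\times d$ minors of $B_\rho(t)$. On the real unit sphere, $|b_\rho|$ is the tangential Jacobian of $H\circ\rho$. Given $R\geq1$, define
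$$\kappa_\rho(z)=\sup\big\{1/|b_\rho(t)|:\ t\in\mathbb C^k,\ t\cdot t=1,\ |t|\le R,\ \rho(t)\in U,\ H(\rho(t))=z\big\},$$
with $\sup\emptyset=0$ and $1/0=\infty$. Identifying $\mathbb C^k$ with $\mathbb R^{2k}$, this function is definable in $z$ and the coefficients of $\rho$.

**Lemma 2.** *We have $\int\kappa_\rho(z)\,dz\le C(H,m,k,R)$ for every $\rho$.*

**Proof.** Fix $K>0$. Where $\kappa_\rho(z)>0$, use (O3) to choose an admissible point $t(z)$ with
$$|b_\rho(t(z))|\le2/\min\{\kappa_\rho(z),K\}.$$
The choice is definable in $(z,\rho,K)$. Off a null set, it is $C^1$ in $z$.

Differentiating $t\cdot t=1$ and $H(\rho(t))=z$ gives $B_\rho(t)\,Dt=I_d$. By the Cauchy–Binet formula and the Cauchy–Schwarz inequality, $\min\{\kappa_\rho,K\}$ is at most twice the norm of the vector of $d\times d$ minors of $Dt$.

Each minor is bounded by a sum of at most $2^d$ absolute Jacobians of maps formed from $d$ real coordinates of $t(z)$. These maps take values in $[-R,R]^d$. By (O2), they have a bounded number of regular preimages of each point, uniformly in $\rho$ and $K$. The area formula bounds the integrals of their absolute Jacobians. Let $K\to\infty$. $\square$

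The next lemma is the central step. Through most points there is a complex line on which $\rho$ is constant and $b_\rho$ grows little. The exponent of the loss can be made arbitrarily small by adding variables. Put $r=d(m+1)$.

**Lemma 3.** *For each $\eta>0$ there are $k\ge d$ and $C$ with the following property. Let $\rho:\mathbb R^{k+1}\to\mathbb R^s$ be polynomial of degree at most $m$, let $0<\delta\le1$, and put*
$$S=\{x\in\mathbb S^k:\rho(x)\in U,\ b_\rho(x)\ne0\}.$$
*For all $x\in S$ outside a set of measure at most $C\delta$, there is a $v\in\mathbb C^{k+1}$ with $|v|=1$ and $x\cdot v=v\cdot v=0$ such that, for all $\zeta\in\mathbb C$,*
$$\rho(x+\zeta v)=\rho(x),\qquad |b_\rho(x+\zeta v)|\le C\delta^{-\eta}(1+|\zeta|)^r\,|b_\rho(x)| .\tag{5}$$

**Proof.** Choose an integer $j\ge2r/\eta$, and set $k=j+r(j+s+3)+1$. Write $b=b_\rho$ and $e=b/|b|$. Both $e$ and $|b|$ are $C^r$ near $S$ in $\mathbb R^{k+1}$.

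*Step 1: a submanifold on which $e$ varies slowly.* Apply (O4) to the graph of $e$ over $S$. The graph is covered by at most $C$ charts $(\phi,\psi)$, with $\psi=e\circ\phi$ and with $C^r$ norms at most $C$. Discard the images under $\phi$ of the points where its $k$-dimensional Jacobian is below $\delta$. By the area formula, this removes measure at most $C\delta$.

Take a remaining point $x=\phi(\omega)$. The singular values $\sigma_1\ge\dots\ge\sigma_k$ of $D\phi(\omega)$ are bounded above, and their product is at least $\delta$. Hence
$$\sigma_{k-j}\ge\sigma:=c\,\delta^{1/j}$$
for a constant $c\in(0,1]$. Let $T_0$ be the span of the first $k-j$ right singular vectors, and let $T=D\phi(\omega)T_0$. With $\Pi_T$ the orthogonal projection onto $T$, define
$$\mathcal L:T_0\to T,\qquad \mathcal L(y')=\Pi_T\{\phi(\omega+y')-x\}$$
near zero. Then $\|D\mathcal L(0)^{-1}\|\le1/\sigma$.

The rescaled map $\sigma^{-1}D\mathcal L(0)^{-1}\mathcal L(\sigma\,\cdot)$ has derivative $I$ at zero, and its derivatives of orders $2,\dots,r$ at zero are bounded. The same is then true of its inverse. Thus the $l$th derivative of $\mathcal L^{-1}$ at zero is at most $C\sigma^{1-2l}$ for $1\le l\le r$. For small $y\in T$, write
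$$\phi(\omega+\mathcal L^{-1}(y))=x+y+\nu(y),\qquad \nu(y)\in T^\perp,\quad \nu(0)=0,$$
and put
$$F(y)=\psi(\omega+\mathcal L^{-1}(y))=e(x+y+\nu(y)).$$
The derivatives of $F$ at zero up to order $r$ are bounded by $C\sigma^{-2r}\le C\delta^{-\eta}$.

*Step 2: choice of the line.* Consider the following scalar functions of $y\in T$:

- the $j+1$ components of $\nu(y)$;
- the $s$ components of $\rho(x+y)$;
- the two functions $|b(x+y)|$ and $(x+y)\cdot(x+y)$.

Take their homogeneous Taylor terms at zero of degrees $1,\dots,r$. These are $r(j+s+3)$ homogeneous polynomials in $k-j$ variables. There are more variables than polynomials, so they have a common zero $v$ in the complexification of $T$ with $|v|=1$. This gives $x\cdot v=v\cdot v=0$. Since $m\le r$, it also gives $\rho(x+\zeta v)=\rho(x)$.

*Step 3: the bound.* Let brackets denote Taylor polynomials of degree $r$, extended to complex increments. They are taken at $x$ for $e$, $b$, and $|b|$, and at zero for $F$ and $\nu$. Taylor polynomials respect products and compositions modulo terms of higher degree. Since $[\nu](\zeta v)=0$ and $[\,|b|\,](\zeta v)=|b(x)|$, we obtain
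$$[e](\zeta v)=[F](\zeta v),\qquad [b](\zeta v)=|b(x)|\,[F](\zeta v).$$

By Cauchy–Binet, $b(t)=Q(t)\mu(\rho(t))$. Here $Q$ is a polynomial matrix of degree at most $r$, and $\mu$ is the vector of $d\times d$ minors of $DH$. Because $\rho$ is constant on the line,
$$[b](\zeta v)\equiv Q(x+\zeta v)\mu(\rho(x))=b(x+\zeta v)\pmod{\zeta^{r+1}} .$$
Both sides are polynomials in $\zeta$ of degree at most $r$, so they are equal. Thus $b(x+\zeta v)=|b(x)|\,[F](\zeta v)$, and Step 1 gives (5). $\square$

**Theorem 3.** *Under Condition T, there is a positive probability density $q$ on $\mathbb R^d$ such that, for every $A>0$,*
$$\mathrm E\Big[\big\{q(g(X))\,Jg(X)\big\}^{-A}\Big]\le C(H,m,A).$$

The density $q$ depends on the model but is used only in the analysis. The proof follows the line of Lemma 3 from $X$ to a low-dimensional slice that is only weakly correlated with $X$. Lemma 2 applies on that slice, and hypercontractivity removes the remaining dependence.

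**Proof.** It suffices to construct, for each integer $A\ge1$, a Borel function $q_A\ge0$ with $\int q_A\le C_A$ and
$$\mathbb P\big\{q_A(g(X))\,Jg(X)\le\Lambda^{-2}\big\}\le C_A\Lambda^{-A}\qquad(\Lambda\ge1).\tag{6}$$
Indeed, add $\sum_A2^{-A}q_A/C_A$ to a fixed positive density and normalize. The resulting $q$ dominates a constant multiple of each $q_A$, and (6) controls the negative moments of order below $A/2$. Infinite values of $q$ occur on a null set and can be changed, because $Z$ has a density.

Fix $A$. Take $k$ from Lemma 3 with $\eta=1/(2A)$, and put
$$a=2A+4,\qquad \alpha=(a-1)^{-1/2},\qquad \bar\alpha=\sqrt{1-\alpha^2},\qquad R=1+\sqrt k/\alpha .$$
For $y=(y_1,\dots,y_k)\in(\mathbb R^n)^k$, let $\kappa(z;y)$ be $\kappa_\rho(z)$ for the polynomial $\rho(t)=P(\sum_lt_ly_l)$. It is symmetric in $y_1,\dots,y_k$. Let $Y=(Y_1,\dots,Y_k)$ consist of independent standard Gaussian vectors, independent of $X$, and define
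$$q_A(z)=\mathrm E\,\kappa(z;Y).$$
Lemma 2 gives $\int q_A\le C$.

*Step 1: reaching a weakly correlated slice.* Let $Y^{(i)}$ be $Y$ with $Y_i$ replaced by $\alpha X+\bar\alpha Y_i$. We claim that, except with probability $C\Lambda^{-A}$,
$$\max_{1\le i\le k}\kappa\big(g(X);Y^{(i)}\big)\ge\frac1{\Lambda\,Jg(X)} .\tag{7}$$

Consider $\rho(t)=P(t_0X+\sum_{l\ge1}t_lY_l)$, and let $e_0,\dots,e_k$ be the standard basis. Then $B_\rho(e_0)=Dg(X)\,[0,Y_1,\dots,Y_k]$, so
$$|b_\rho(e_0)|=\xi\,Jg(X).$$
Here $\xi^2$ has the law of $\det(\Xi\Xi^\top)$ for a $d\times k$ standard Gaussian matrix $\Xi$. In particular, $\xi$ is almost surely positive, and all its moments are bounded in terms of $d$ and $k$.

The law of $\rho$ is invariant under orthogonal changes of $t$, and so is the conclusion of Lemma 3. Take $\delta=\Lambda^{-A}$ and average over the sphere. The conclusion of the lemma then holds at $x=e_0$ except with probability $C\Lambda^{-A}$.

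On that event $v_0=0$, so $|v_i|\ge k^{-1/2}$ for some $i\ge1$. Put $t=e_0+\zeta v$ with $\zeta=\bar\alpha/(\alpha v_i)$. Then
$$t\cdot t=1,\qquad |t|\le R,\qquad \rho(t)=P(X),\qquad |b_\rho(t)|\le C\Lambda^{1/2}\xi\,Jg(X).$$
By Markov's inequality for $\xi$, the last bound is at most $\Lambda Jg(X)$ except with probability $C\Lambda^{-A}$.

Let $O:\mathbb R^k\to\mathbb R^{k+1}$ be the isometry with $Oe_i=\alpha e_0+\bar\alpha e_i$ and $Oe_l=e_l$ for the other $l\ge1$. Since $t_0=1$ and $t_i=\bar\alpha/\alpha$, we have $t=O\tau$ for some $\tau\in\mathbb C^k$, with $\tau\cdot\tau=1$ and $|\tau|\le R$. The polynomial $\rho\circ O$ is the one associated with $Y^{(i)}$. Moreover, $B_{\rho\circ O}(\tau)=B_\rho(t)O$, which gives $|b_{\rho\circ O}(\tau)|\le|b_\rho(t)|$. This proves (7).

*Step 2: decoupling.* For $z\in\mathbb R^d$ and $\varepsilon>0$, define
$$\beta(z,\varepsilon)=\mathbb P\{\kappa(z;Y)\ge1/\varepsilon\},$$
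$$F_{z,\varepsilon}(x)=\mathbb P\{\kappa(z;\alpha x+\bar\alpha Y_1,Y_2,\dots,Y_k)\ge1/\varepsilon\}.$$
Markov's inequality and a geometric sum give
$$\beta(z,\varepsilon)\le\varepsilon q_A(z),\qquad\sum_{\varepsilon\in2^{\mathbb Z}}\frac{\beta(z,\varepsilon)}{\varepsilon}\le2q_A(z).\tag{8}$$

For fixed $(z,\varepsilon)$, the function $F=F_{z,\varepsilon}$ has the form $F(x)=\mathrm EF^0(\alpha x+\bar\alpha Y_1)$, where $0\le F^0\le1$ and $\mathrm EF^0(X)=\beta$. It is therefore smooth, with $|\nabla F|\le\alpha/\bar\alpha\le1$. Since $\alpha^2=1/(a-1)$, the hypercontractive inequality of Nelson (1973) gives
$$\mathrm EF(X)^a\le\{\mathrm EF^0(X)^2\}^{a/2}\le\beta^{A+2}.$$

Apply the Sobolev embedding $W^{1,d+1}(\mathbb S^d)\subset L^\infty(\mathbb S^d)$ to $t\mapsto F(X_t)^{a+1}$. Using $0\le F\le1$, we get
$$\sup_tF(X_t)^{(a+1)(d+1)}\le C\int_{\mathbb S^d}F(X_t)^a\big\{1+|\nabla_tF(X_t)|^{d+1}\big\}dt .$$
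Given $X_t$, the tangential gradient $\nabla_tF(X_t)$ is centered Gaussian with covariance at most $I_d$. Taking expectations and applying Markov's inequality yields
$$\mathbb P\Big\{\sup_{t\in\mathbb S^d}F_{z,\varepsilon}(X_t)\ge\frac1{2k}\Big\}\le C\beta(z,\varepsilon)^{A+2}.\tag{9}$$

*Step 3: summation.* Call $x$ *good* if $P(x)\in U$, $Jg(x)>0$, and (7) has conditional probability at least $1/2$ given $X=x$. By Step 1, $X$ is good except with probability $C\Lambda^{-A}$.

Suppose that $x$ is good and $q_A(g(x))Jg(x)\le\Lambda^{-2}$. Choose $\varepsilon\in2^{\mathbb Z}$ with $\Lambda Jg(x)\le\varepsilon<2\Lambda Jg(x)$. By the symmetry of $\kappa$ and by (8),
$$F_{g(x),\varepsilon}(x)\ge\frac1{2k},\qquad\beta(g(x),\varepsilon)\le\frac2\Lambda,\qquad1\le\frac{2\Lambda Jg(x)}{\varepsilon}.$$
The probability that $X$ is such a point is therefore at most
$$\sum_{\varepsilon\in2^{\mathbb Z}}\frac{2\Lambda}{\varepsilon}\,\mathrm E\Big[Jg(X)\,\mathbf 1\Big\{\beta(g(X),\varepsilon)\le\frac2\Lambda,\ F_{g(X),\varepsilon}(X)\ge\frac1{2k}\Big\}\Big].$$
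By Lemma 1, (9), and (8), this is at most
$$C\Lambda\int\sum_{\varepsilon\in2^{\mathbb Z}}\mathbf 1\Big\{\beta(z,\varepsilon)\le\frac2\Lambda\Big\}\frac{\beta(z,\varepsilon)^{A+2}}{\varepsilon}\,dz\le C\Lambda^{-A}\int q_A(z)\,dz .$$
This proves (6). $\square$

### 3.3. Convergence Rates

Define
$$\widehat p(z)=\frac1{c_d}\sum_{t\in\mathcal R(z)}\frac1{Jg(X_t)},\tag{10}$$
and let $\widehat p_N$ be the average of $N$ independent copies. This estimator is nonnegative and has no tuning parameter. Our main result is the following.

**Theorem 4.** *Under Condition T, $\mathrm E\,\widehat p(z)=p(z)$ for almost every $z$, and for all $N\ge1$,*
$$\mathrm E\Big[\Big(\int_{\mathbb R^d}|\widehat p_N(z)-p(z)|\,dz\Big)^2\Big]\le\frac{C(H,m)}{N}.$$

**Proof.** Unbiasedness follows from (4) with $F=\varphi(z)/Jg(x)$. The sum in (10) has at most $M$ terms, so
$$\widehat p(z)^2\le Mc_d^{-2}\sum_{t\in\mathcal R(z)}Jg(X_t)^{-2}.$$
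With $q$ from Theorem 3, formula (4) gives
$$\int\frac{\mathrm E\,\widehat p(z)^2}{q(z)}\,dz\le\frac M{c_d}\,\mathrm E\Big[\frac1{q(g(X))Jg(X)}\Big]\le C .$$
Since $\int q=1$, the Cauchy–Schwarz inequality gives
$$\mathrm E\|\widehat p_N-p\|_1^2\le\int\frac{\operatorname{Var}\widehat p_N(z)}{q(z)}\,dz\le\frac CN.\qquad\square$$

**Remark 1.** No moment of $Z$ is assumed. The $L^1$ norm is natural here: the density of a squared normal variable is neither bounded nor square integrable. It also controls the relative error of the simulated likelihood. If $Z\sim p$ is an observation independent of the simulation, then
$$\mathrm E\left|\frac{\widehat p_N(Z)}{p(Z)}-1\right|\le\sqrt{C/N}.$$

**Remark 2.** The maps $t\mapsto P(X_t)$ and $t\mapsto DP(X_t)$ are determined by $\binom{m+d+1}{m}$ evaluations of $P$ and $DP$. After these evaluations, finding $\mathcal R(z)$ means solving $d$ equations on $\mathbb S^d$, a problem whose size does not depend on $n$. Theorem 4 assumes that these roots are computed exactly. For a scalar polynomial model, they come from a univariate polynomial of degree at most $2m$.

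We return to the single-run estimators $G_j$, with $d=1$ and $w=1$. Let $Lg=\Delta g-x\cdot\nabla g$, and put
$$W_j=1+\sum_{\substack{0\le i\le j,\ 0\le l\le j+2\\ i+l\ge1}}|\partial_\theta^i\nabla^lg|+\sum_{i+l\le j}|\partial_\theta^i\nabla^lLg| .$$

**Theorem 5.** *Let $X\sim N(0,I_n)$ for all $\theta$, and let $g$ be scalar and $C^\infty$ on $\mathbb R^n\times\Theta$. Suppose that Condition T holds at a given $\theta$, with $H$ of class $C^{2m+3}$. Then, at that $\theta$ and for every $j\ge0$,*
$$\int_{\mathbb R}\big\{\mathrm E\,G_j(z)^2\big\}^{1/(4j+3)}dz\le C(H,m,j,\chi)\,\mathrm E\,W_j^{K_j},$$
*where $K_j$ depends only on $j$.*

**Proof.** We first show that, for an exponent $K$ depending only on $j$,
$$|G_j(z)|\le CW_j^K\,h^{-j-1}\,\mathbf 1\{|g-z|\le h\}.\tag{11}$$
Use $e=\nabla g/|\nabla g|$ and $\gamma=2e^\top\nabla^2g\,e$, as in Theorem 1. Direct differentiation gives
$$h\Psi_0=\chi(u)(Lg-\gamma)+\chi'(u)(1-u\gamma),\qquad h\ell=-\nabla g\cdot\nabla g_\theta-g_\theta(Lg-\gamma),$$
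$$\mathcal Dh=2\nabla g\cdot\nabla g_\theta-g_\theta\gamma,\qquad h\mathcal Du=-u\,\mathcal Dh,$$
$$h\mathcal De=(I-ee^\top)\big(|\nabla g|\nabla g_\theta-g_\theta\nabla^2g\,e\big).$$
Also $h\mathcal D=h\partial_\theta-g_\theta\nabla g\cdot\nabla$, $h=\nabla g\cdot\nabla g$, and $|\nabla g|=e\cdot\nabla g$. The functions $S_j=h^{j+1}\Psi_j$ satisfy
$$S_{j+1}=h\mathcal DS_j-(j+1)(\mathcal Dh)S_j+h\ell S_j.$$
By induction, $S_j$ is a sum of terms whose number and form do not depend on $n$. Each term is a constant times a power of $u$, a derivative of $\chi$ at $u$, and a contraction of copies of $e$ and of the tensors in $W_j$. No tensor is contracted with itself. By Cauchy–Schwarz, each contraction is at most the product of the norms of its factors. This proves (11).

Next let $\xi\sim N(0,1)$ be an additional independent input, and consider the model $\widetilde g=g+\xi h$. Since
$$h=\nabla H(P)^\top(DP\,DP^\top)\nabla H(P),$$
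this model is a definable $C^{2m+2}$ function, determined by $H$, of the polynomials $(P,\,DP\,DP^\top,\,\xi)$. Their degrees are at most $2m$, and $\partial_\xi\widetilde g=h>0$ almost surely. So Condition T holds for $\widetilde g$. Let $q$ be its density from Theorem 3.

On $\{|\xi|\le1\}$, the full gradient satisfies $|\nabla\widetilde g|\le3W_j\sqrt h$. Put $A=4j+2$. The density of $\xi$ is bounded below on $[-1,1]$, so (11) gives
$$
\begin{aligned}
\int\frac{\mathrm EG_j(z)^2}{q(z)^A}\,dz
&\le C\,\mathrm E\Big[W_j^{2K}h^{-A/2}\int_{-1}^1q(g+hy)^{-A}dy\Big]\\
&\le C\,\mathrm E\Big[W_j^{2K+A}\{q(\widetilde g)|\nabla\widetilde g|\}^{-A}\Big]\\
&\le C\big(\mathrm EW_j^{4K+2A}\big)^{1/2}.
\end{aligned}
$$
The last step uses Cauchy–Schwarz and Theorem 3. Finally, Hölder's inequality and $\int q=1$ give
$$\int(\mathrm EG_j^2)^{1/(A+1)}dz\le\Big(\int\frac{\mathrm EG_j^2}{q^A}\,dz\Big)^{1/(A+1)}.$$
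Since $W_j\ge1$, the theorem follows with $K_j=4K+2A$. $\square$

**Remark 3.** Suppose that both parts of Theorem 2 also apply. For each $\lambda>0$, the average of $N$ runs then estimates $\partial_\theta^jp(z;\theta)$ with mean squared error at most $\lambda/N$, for all $z$ outside a set of length at most $C\lambda^{-1/(4j+3)}\,\mathrm EW_j^{K_j}$.

## 4. Applications

### 4.1. Independent Observations

**A nonmonotone model.** Let $g=\theta\sin X$ with $X$ standard normal, and let $\Theta$ be bounded and bounded away from zero. The GLR weight in (1) is not integrable. Conditions B.1 and B.2 hold, and every pair with $|z|\ne|\theta|$ is regular. Theorem 2 therefore gives unbiased finite-variance estimators of all orders at those pairs. The sine function is not definable on $\mathbb R$, so Theorems 3–5 do not apply.

**Polynomial responses.** For a nonconstant polynomial of degree at most $m$ in Gaussian inputs, the constant in Theorem 4 depends on $m$ alone. This covers delta-gamma portfolio models and truncated polynomial chaos expansions of any size. Polynomials in independent exponential inputs are also covered, with the degree doubled, because $(X_1^2+X_2^2)/2$ is exponential.

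Suppose in addition that $g$ is polynomial in $(x,\theta)$, of degree at most $m$ in $x$, and that $\Theta$ is bounded. Then Remark 3 applies. Hermite expansion and hypercontractivity bound every moment of $W_j$ in terms of $m$, $j$, $\operatorname{Var}g$, and $\mathrm E(\partial_\theta^ig)^2$ for $1\le i\le j$. These bounds do not involve $n$.

### 4.2. Dependent Observations

**Autoregression.** Let $Z_t=\theta Z_{t-1}+X_t$, with $Z_0,X_1,\dots,X_T$ independent standard normal. The least-squares statistic
$$\frac{\sum_{t=1}^TZ_{t-1}Z_t}{\sum_{t=1}^TZ_{t-1}^2}$$
satisfies Condition T with $H(y_1,y_2)=y_1/y_2$ and $m=2$. Its density is therefore estimated with mean squared $L^1$ error at most $C/N$, where $C$ is an absolute constant. The bound holds for all $T$ and $\theta$, including the unit-root and explosive cases.

**A partially observed queue.** Consider a first-come, first-served single-server queue that starts empty and has independent lognormal interarrival and service times. We observe the sojourn times of $d$ specified customers among the first $T$. Let $P$ list the logarithms of the input times, and let $H$ be Lindley's recursion composed with exponentials, restricted to the set without ties.

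Each sojourn time has a positive derivative in its own service input and does not depend on later ones, so $Jg>0$. Theorem 4 applies to the joint likelihood despite the kinks. Its constant depends on $T$, but not on the lognormal parameters, and so not on the traffic intensity.

## 5. Conclusions

A window that closes at critical points restores the unbiasedness of GLR for scalar $C^2$ models with $C^1$ input densities and an almost surely nonzero gradient. For tame functions of Gaussian polynomials, the existence of a density is enough for unbiased estimation at the canonical rate in total variation, uniformly in the number of inputs and the coefficients.

Three questions remain open here. First, the constants come from o-minimal finiteness and are not explicit. Second, the total variation rate is proved for an estimator that finds roots, whereas the single-run estimators have only the weaker bound of Theorem 5. Third, the dimension-free argument uses rotation invariance, and we do not know whether it extends to general log-concave inputs.
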